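# Optimal Total Recourse for Online $k$-Median and $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering of a growing data set, where the centers must be good at all times and should change as rarely as possible. Lattanzi and Vassilvitskii showed that a $c$-approximation can require on the order of $k\log_c(n\Delta/k)$ changes on $n$ points of aspect ratio $\Delta$. Known algorithms exceed this by polylogarithmic factors. We close the gap for $k$-median and $k$-means in every metric space and for every ratio $c$ bounded away from 1. Our first algorithm adapts the node recycling rule of the LOMtree multiclass learner and attains the optimal trade-off between quality and number of changes. Our second stays within a factor $1+\varepsilon$ of any offline constant-factor algorithm, using $O_\varepsilon(k\log(2n\Delta/k))$ changes. Both are deterministic. The analysis also removes a logarithmic factor from the known bound on the total online sensitivity of clustering.

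## 1 Introduction

This paper is about the number of times an online learner must revise a clustering. Points arrive one at a time, and after each arrival the learner must hold $k$ centers whose cost is within a factor $c$ of the optimum. Centers often define features or routing decisions for other systems, so replacing one is expensive. The total number of replacements is called the *recourse*.

A lower bound sets the target. If the stream brings groups of about $k$ locations with geometrically growing weights or distances, each group displaces most of the centers. This forces $\Omega(k\log_c(n\Delta/k))$ changes even when the stream is known in advance [1]. Our goal is to match this bound online, with no extra centers.

A fixed budget of $k$ centers creates an allocation problem, since centers placed early may become useless later. Choromanska and Langford [2] faced the same problem when growing their Logarithmic Online Multiclass Tree (LOMtree) on a fixed budget of nodes. They move an *orphan* node to a place that needs it, but only when the need exceeds the orphan's counter by a *resistance* factor. Each move then multiplies the node's counter, so no node moves more than logarithmically often. For $k$ centers, this is exactly the form of bound we want.

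Does the argument carry over? Not directly. The worth of a center depends on both a count and a distance. A center with a large count becomes redundant when the relevant distances grow, and it may then be recycled to a place where its count restarts from one. Charging a full climb of the counter after every restart gives a product of two logarithms. In Section 2.2 we show that the counters can be pooled, so that the pool loses only $O(k)$ each time the cost scale grows. The two logarithms then add. Section 3 gives the resulting algorithms.

To our knowledge, the matching upper bounds, the pooling lemma and the sensitivity bound are new.

### 1.1 Prior Work

Lattanzi and Vassilvitskii [1] introduced the problem under the name *consistent clustering* and obtained a constant ratio with recourse $k^2\,\mathrm{polylog}(n,\Delta)$. Guo et al. [3] obtained $O(k^2\log^2(n\Delta))$ by local search. Fichtenberger et al. [4] reached $k\,\mathrm{polylog}(n,\Delta)$ with a randomized algorithm. Chan et al. [5] turned any offline $\alpha$-approximation into a $(1+\varepsilon)\alpha^2$-competitive algorithm whose recourse is also optimal up to polylogarithmic factors. We remove these factors and improve the ratio to $(1+\varepsilon)\alpha$. Work on fully dynamic clustering, such as [6], bounds the recourse per update, which gives a total at least linear in $n$.

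Cohen-Addad, Woodruff and Zhou [7] bounded the total online sensitivity of points in $[\Delta]^d$ by $O(k\log^2(nd\Delta))$, for a fixed exponent in the cost. Recent streaming algorithms use this bound [8].

From [2] we take the recycling mechanism, not the splitting objective. We borrow several other tools. Raising a threshold when $k+1$ separated witnesses appear comes from the doubling algorithm for $k$-center [9]. Valuing a ball by its count and radius follows Mettu and Plaxton [10]. Our second algorithm uses thresholded swaps as in [3] and the projection argument of [11]. Its homes and settled clusters are single-scale relatives of the robust centers and well-separated pairs of [4].

## 2 Framework and theoretical analysis

We first fix notation, then give the counting argument, and finally state the main results. Proofs are in the Supplementary Material.

### 2.1 Setting

Points $x_1,\dots,x_n$ arrive from a metric space $(\mathcal X,d)$, where $n\ge k$. Repeated points are allowed and are counted separately. Let $P_t$ consist of the first $t$ points, and let $B(x,r)$ be a closed ball. Fix $z\ge1$ and put
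$$\mathrm{cost}(P,S)=\sum_{x\in P}d(x,S)^z,\qquad \mathrm{cost}_t(S)=\mathrm{cost}(P_t,S),\qquad \mathrm{OPT}_t=\inf_{|S|\le k}\mathrm{cost}_t(S).$$
The cases $z=1,2$ are $k$-median and $k$-means. Hidden constants may depend on $z$.

An algorithm outputs sets $S_t$ of at most $k$ centers. It is *$c$-competitive* if $\mathrm{cost}_t(S_t)\le c\,\mathrm{OPT}_t$ for all $t$. Its recourse is $\sum_t|S_t\setminus S_{t-1}|$. The aspect ratio $\Delta$ is the largest distance in the stream divided by the smallest nonzero one. Our algorithms know neither $n$ nor $\Delta$.

Let $t_0$ be the first time at which $k+1$ distinct locations have appeared. Before $t_0$ we use every location as a center, which costs at most $k$ changes. We take the smallest distance among these $k+1$ locations as the unit of length. All distances in the stream are then at most $\Delta$.

We use two elementary facts. First, if $w_1,\dots,w_h$ are the sizes of disjoint nonempty sets of stream points, then $\ln(w_ik/n)\le w_ik/n$ gives
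$$\sum_i\ln w_i\le h\ln(n/k)+k.\tag{1}$$
Second, a *medoid* of $H$ is a point $q\in H$ minimizing $\mathrm{cost}(H,q)$. Comparing it with the point of $H$ nearest to $o$ gives
$$\mathrm{cost}(H,q)\le2^z\,\mathrm{cost}(H,o)\quad\text{for every }o\in\mathcal X.\tag{2}$$

### 2.2 A potential and analysis of repeated recycling

Fix $b\ge3$. Let $F_0,\dots,F_J$ be finite sets of points in which every member has an integer *level*. One should think of $F_j$ as the centers at the end of phase $j$, and of a center of level $i$ as responsible for a ball of radius $b^i$.

**Definition 1 (Inheritance).** The sequence has *inheritance* if every member of $F_{j-1}$ of level $i$ has an *heir* in $F_j$, of level at most $i+3$ and at distance at most $b^{i+3}$. Heirs need not be distinct.

**Definition 2 (New sets).** A set $G\subseteq F_j$ is *$i$-new* if its members have level at most $i$, are pairwise more than $b^i$ apart, and are more than $b^i$ from every member of $F_{j-1}$ of level at most $i-4$.

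**Lemma 1 (Pooling).** *Suppose the sequence has inheritance and $|F_j|\le h$ for all $j$. Let $I$ be an integer, and let $G_{ij}\subseteq F_j$ be $i$-new for $i\le I$ and $1\le j\le J$. Then*
$$\sum_{i,j}|G_{ij}|\le5hJ+\sum_{y\in F_J}(I-\mathrm{lev}(y))_+ .$$

The depth of the centers is thus paid for once, at the end, and not in every phase. A first consequence concerns the stream alone.

**Definition 3 (Score).** Let $\lambda_1\le\dots\le\lambda_n$ be integer powers of $32^z$. Let $\rho_t$ be the least integer power of $32$ with $|P_t\cap B(x_t,\rho_t)|\,\rho_t^z\ge\lambda_t$. The *score* of $x_t$ is $\ell_t=\rho_t^z/\lambda_t\in(0,1]$.

**Lemma 2.** *If for every $t$ some set of at most $k$ centers has cost at most $k\lambda_t$ on $P_t$, then*
$$\sum_t\ell_t=O\big(k\,(1+\ln(\lambda_n/\lambda_1)+\ln(n/k))\big).$$

### 2.3 Recourse over the entire stream

**Theorem 1.** *For every $b\ge32$, Algorithm 1 is $O(b^{2z})$-competitive and has recourse $O(k(1+\log_b(n\Delta/k)))$. It is deterministic, runs in time polynomial in $n$ and $\log\Delta$, and uses only stream points as centers.*

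For ratios near the offline one we use an offline routine $\mathcal A$. We call it a *$\beta$-approximation* if, for every $j\le k$, $\mathcal A(P,j)$ returns at most $j$ centers whose cost is within a factor $\beta$ of that of any $j$ centers in $\mathcal X$.

**Theorem 2.** *Let $\mathcal A$ be a $\beta$-approximation and let $\varepsilon\in(0,1]$. Algorithm 2 maintains $\mathrm{cost}_t(S_t)\le(1+\varepsilon)\,\mathrm{cost}_t(\mathcal A(P_t,k))$ with recourse*
$$O_\beta\big(\varepsilon^{-z-2}\,k\ln(2n\Delta/k)\big).$$
*Apart from its calls to $\mathcal A$, it is deterministic and runs in time polynomial in $n$, $\log\Delta$ and $1/\varepsilon$. Its centers are stream points or outputs of $\mathcal A$.*

If centers must be stream points, an $\alpha$-approximation for that version has $\beta\le2^z\alpha$ by (2). So the competitive ratio is $(1+\varepsilon)\alpha$ under either convention.

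We restate the lower bound of [1] in our parameters.

**Proposition 1.** *Let $c\ge1$, $k\ge2$ and $n\ge k(1+\log_2\Delta)$. On some stream with at most $n$ points and aspect ratio at most $\Delta$, every $c$-competitive sequence has recourse $\Omega(k(1+\log_{2c}(n\Delta/k)))$.*

For large $c$, apply Theorem 1 with $b=c^{1/(4z)}$. For bounded $c$, apply Theorem 2 with a nearly exact, possibly inefficient, routine $\mathcal A$. It follows that for fixed $\varepsilon>0$, all $c\ge1+\varepsilon$ and the range of Proposition 1, the optimal worst-case recourse is
$$\Theta\big(k\,(1+\log_{2c}(n\Delta/k))\big).$$

The *online sensitivity* of $x_t$ is $\sigma_t=\sup_{|S|\le k}d(x_t,S)^z/\mathrm{cost}_t(S)$, where $0/0=0$.

**Theorem 3.** *Every stream satisfies $\sum_t\sigma_t=O(k\ln(2n\Delta/k))$.*

This is tight when $k\ge2$ and $\Delta$ is polynomial in $n/k$. Indeed, if the stream repeats $k$ equidistant locations equally often, the $w$-th copy of each has sensitivity $1/w$.

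Here is an outline of the proofs. Algorithm 1 keeps $k$ disjoint balls that are each expensive to ignore. Any good solution must spend exactly one center on most of them, and this bounds the ratio. Every recycling leaves a member of a new set, so Lemma 1 bounds the recourse. Algorithm 2 charges every change to the scores, which also dominate the sensitivities. Lemma 2 then gives Theorems 2 and 3.

## 3 The Recycling Algorithms

Algorithm 1 keeps a threshold $\tau$ and $k$ *slots*. A slot $s$ has an anchor $p_s$, a radius $r_s$ that is an integer power of $b$, and a fixed nonempty set of stream points $H_s\subseteq B(p_s,r_s)$, called its *home*. It is marked *fresh*, *stale* or *orphan*. Distances between slots are distances between their anchors.

For $x\in P_t$, let $\rho(x)$ be the least integer power of $b$ with $|P_t\cap B(x,\rho(x))|\,\rho(x)^z\ge\tau$. The point $x$ is *covered* if some slot has $r_s\le\rho(x)$ and $d(x,p_s)\le13\rho(x)$.

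**Algorithm 1** (input: resistance $b\ge32$)

```
Subroutine Raise
    multiply the radius of every stale slot by b
    τ ← b^z τ;  clear all marks
    For each slot s, in order of nondecreasing radius
        If a slot already marked stale is within 13·b·r_s of s
            mark s orphan
        Else mark s stale

Subroutine Evict
    While there is no orphan: Raise
    delete one orphan

At time t0
    τ ← b^(-z)
    at each of the k+1 locations, create a fresh slot
        of radius 1/b whose home is one point
    Evict

At every time t ≥ t0
    While some x in P_t is not covered
        ρ ← ρ(x)
        create a fresh slot with anchor x, radius ρ, home P_t ∩ B(x,ρ)
        mark as orphan every stale s with r_s ≥ ρ and d(x,p_s) ≤ 13·b·r_s
        If some slot s has r_s > ρ and d(x,p_s) ≤ 3·r_s + 10·ρ
            delete s          (the new slot is its successor)
        Else Evict
    output one fixed medoid of each home
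```

Since $\tau$ is a power of $b^z$, we have $\rho(x)^z\le\tau$. The next two lemmas give the quality guarantee.

**Lemma 3.** *The following hold after every Raise and after every iteration of the main loop.*

1. *Distinct slots with $r_s\ge r_{s'}$ satisfy $d(p_s,p_{s'})>3r_s+10r_{s'}$.*
2. *Every slot has $|H_s|r_s^z\ge\tau/b^z$, and every fresh slot has $|H_s|r_s^z\ge\tau$.*
3. *Every nonempty $T\subseteq\mathcal X$ has $\mathrm{cost}_t(T)\ge(k+1-|T|)\,\tau/b^z$.*

**Lemma 4.** *Algorithm 1 is $O(b^{2z})$-competitive.*

### 3.1 Recycling

The quantity $\tau/r_s^z$ is a lower bound on the size of a fresh slot's home, and it plays the role of the LOMtree counter. Passing to a successor multiplies it by at least $b^z$. An eviction discards a counter, but a slot becomes an orphan only when a nearby slot can act as its heir. This is the situation of Lemma 1.

**Lemma 5.** *Algorithm 1 calls Raise at most $2+\log_b(n\Delta/k)$ times and creates $O(k(1+\log_b(n\Delta/k)))$ slots.*

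After $t_0$, a center enters the output only when its slot is created. Lemmas 4 and 5 therefore prove Theorem 1.

### 3.2 Approaching the offline ratio

In this subsection and its proofs, constants may also depend on $\beta$. For $t\ge t_0$, let $\lambda_t$ be the least integer power of $32^z$ that is at least
$$\max_{t_0\le u\le t}\ \min_{1\le j\le k}\frac{\mathrm{cost}_u(\mathcal A(P_u,j))}{k+1-j}.$$
With $\kappa=32^z\beta$, the definition gives
$$\mathrm{cost}_t(T)\le\lambda_t(k+1-|T|)\quad\text{for some $T$ with }1\le|T|\le k,\tag{3}$$
$$\mathrm{cost}_t(T)\ge(\lambda_t/\kappa)(k+1-|T|)\quad\text{for every nonempty }T.\tag{4}$$
The first $k+1$ locations have disjoint open balls of radius $1/2$, so $\lambda_t\ge2^{-z}$. Taking $T=\{x_1\}$ in (4) gives $\lambda_t\le\kappa n\Delta^z/k$. For the analysis, put $\lambda_t=\lambda_{t_0}$ when $t<t_0$. Then (3) and Lemma 2 yield
$$\Lambda:=\sum_t\ell_t=O(k\ln(2n\Delta/k)).\tag{5}$$

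A slot now consists of a center and possibly a home. We begin with slots at the first $k$ locations, without homes. Let $S$ be the list of current centers, and let $\delta=\frac16(\varepsilon/(24z))^z\le1/144$.

**Algorithm 2**

**Subroutine Swap.** A *swap* adds a slot with no home at a point of $P_t$ and, if this makes $k+1$ slots, deletes one. While some swap lowers the cost by at least $\lambda_t$, perform the best one.

**Subroutine Rebuild($A$).** Assign each point to a nearest center of $A$, and drop the centers with empty clusters. For each cluster $C$, with center $a$:

- If a slot has a home $H\subseteq C$ with $|H|\ge(1-3\delta)|C|$, *keep* it. If its center $q$ has $\mathrm{cost}(H,q)>(1+\varepsilon/8)\,\mathrm{cost}(H,a)$, also *refresh* it by setting $q=a$.
- Otherwise *create* a slot. Its home $H$ is the *core* of $C$, meaning the $\lceil(1-\delta)|C|\rceil$ points of $C$ nearest to $a$. Its center is the best one for $H$ in $H\cup\{a\}$.

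Delete all other slots.

**At every time $t\ge t_0$.** Run Swap and compute $A=\mathcal A(P_t,k)$. If $\mathrm{cost}_t(S)>(1+\varepsilon)\,\mathrm{cost}_t(A)$, run Rebuild($A$) and then Swap. Output $S$.

Current homes are always disjoint. Since $1-3\delta>1/2$, at most one slot qualifies to be kept for each cluster. For a rebuild at time $t$, write $m_t=\mathrm{cost}_t(A)/\lambda_t$.

**Lemma 6.** *After a rebuild, $\mathrm{cost}_t(S)\le(1+\varepsilon/2)\,\mathrm{cost}_t(A)$. Each slot is refreshed $O(1/\varepsilon)$ times.*

**Lemma 7.** *There are $O(\Lambda)$ swaps, and the sum of $m_t$ over all rebuilds is $O(\Lambda/\varepsilon)$.*

**Lemma 8.** *Rebuilds create $O(\Lambda/(\varepsilon\delta))$ slots in total.*

Lemma 6 gives the cost guarantee. By the three lemmas together, the recourse is $k+O(\Lambda/(\varepsilon^2\delta))$. With (5), this proves Theorem 2.

## 4 Conclusion

Recycling centers against a resistance, as the LOMtree recycles nodes, leads to the optimal total recourse for online $k$-median and $k$-means. In the worst case, knowing the stream in advance saves only a constant factor. Our algorithms store all points, and we have not optimized their running time. The optimal dependence on $\varepsilon$ remains open.

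---

# Supplementary Material

## 5 Fewer changes do not suffice

We prove Proposition 1, following [1]. The first $k$ distinct points force $k$ changes. Let $b=\lceil16c\rceil$. In both constructions below, $\mathcal X$ is the set of stream locations.

*Growing weights.* All nonzero distances equal 1. Round $i\ge0$ brings $k$ new locations, each repeated $b^i$ times. After round $i$ the optimum is at most $2kb^{i-1}$, while each location of that round without a center costs $b^i$. So at least $7k/8$ centers lie on locations of round $i$, and each round forces $3k/4$ changes. There is room for $\log_b(n/k)-O(1)$ rounds.

*Growing distances.* Round $i=0,\dots,\lfloor\log_b\Delta\rfloor$ brings $k-1$ new points. Distinct points of rounds $i$ and $i'$ are at distance $b^{\max(i,i')}$. After round $i\ge1$, using its points and one point of round 0 as centers costs at most $2kb^{(i-1)z}$.

Form $k$ groups: each point of round $i$ alone, and all older points together. A group without a center costs at least $b^{iz}$, so at most $k/8$ groups lack one. Hence at most $k/8$ centers lie on later points, and round $i+1$ forces at least $k-1-k/4\ge k/4$ changes.

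The largest of the three bounds gives the proposition. ∎

## 6 Proof of Lemma 1

Let $N_j(i)$ be the largest number of members of $F_j$ that have level at most $i$ and are pairwise more than $b^i$ apart. Put $\Phi_j=\sum_{i<I}N_j(i)$.

Take a set attaining $N_{j-1}(i)$. Drop its members of levels $i-3,\dots,i$, and replace the others by their heirs. Each heir has level at most $i-1$ and lies within $b^{i-1}$ of the point it replaces. Now add $G_{ij}$, dropping its members of level exactly $i$. The resulting points have level at most $i-1$ and are pairwise more than $b^i-2b^{i-1}\ge b^{i-1}$ apart. Therefore
$$N_j(i-1)\ge N_{j-1}(i)+|G_{ij}|-(\text{number dropped}).$$

Sum over $i\le I$. A member of $F_{j-1}$ is dropped at most four times, and a member of $F_j$ at most once. Thus
$$\Phi_j\ge\Phi_{j-1}+\sum_i|G_{ij}|-5h.$$
Now sum over $j$, using $\Phi_0\ge0$ and $\Phi_J\le\sum_{y\in F_J}(I-\mathrm{lev}(y))_+$. ∎

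## 7 Proof of Lemma 2

Let $b=32$ and write $\lambda_t=b^{zj_t}$. For $j_1\le j\le j_n$, phase $j$ consists of the points with $j_t=j$, and it may be empty. Let $Q_j$ be the set of points of phases at most $j$. Choose $O_j$ with $|O_j|\le k$ and $\mathrm{cost}(Q_j,O_j)\le kb^{zj}$.

For $y\in\mathcal X$, let $\mathrm{lev}_j(y)$ be the least $i$ with $|Q_j\cap B(y,b^i)|\,b^{zi}\ge b^{zj}$. Then $\mathrm{lev}_j(y)\le\mathrm{lev}_{j-1}(y)+1$.

*The sets $F_j$.* To *thin* a set, scan it in order of nondecreasing $\mathrm{lev}_j$, retaining $y$ unless a retained point lies within $4b^{\mathrm{lev}_j(y)}$. The balls $B(y,2b^{\mathrm{lev}_j(y)})$ of retained points are disjoint. At most $k$ of them meet $O_j$, and each of the others contributes at least $b^{zj}$ to $\mathrm{cost}(Q_j,O_j)$. So at most $2k$ points are retained.

Let $F_{j_1-1}=\emptyset$. Let $F_j$ be the union of $O_j$ and the thinned $F_{j-1}$, with levels $\mathrm{lev}_j$. Append a final set, obtained by thinning $F_{j_n}$ with its own levels. These sets have inheritance and have size at most $3k$.

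Take $I=j_n$. In the final set, the balls $B(y,b^{\mathrm{lev}(y)})$ are disjoint and contain at least $b^{z(I-\mathrm{lev}(y))}$ stream points each. By (1), the right side of Lemma 1 is
$$O\big(k(j_n-j_1+1)+k\ln(n/k)\big).\tag{6}$$

*Far points.* Consider $x_t$ in phase $j$ with $\rho_t=b^i$, so that $i\le j$. Call it *far* if $d(x_t,O_j)>b^{i-2}$, and *near* otherwise. A far point has $\ell_t\le b^{2z}d(x_t,O_j)^z/b^{zj}$. The far points of a phase therefore have total score at most $b^{2z}k$.

*Near points.* Fix $i$ and $j$. Among the centers of $O_j$ within $b^{i-2}$ of a near point with these indices, choose a maximal subset $U_{ij}$ whose members are pairwise more than $b^{i-2}$ apart. Assign each such near point to some $u\in U_{ij}$ within $2b^{i-2}$.

The points assigned to $u$ all lie within $b^{i-1}$ of the last of them to arrive. By the minimality of that point's radius, there are fewer than $b^{z(j-i+1)}$ of them. Their total score is thus less than $b^z$, and it remains to bound $\sum_{i,j}|U_{ij}|$.

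Let $u\in U_{ij}$, and let $x_t$ be a near point with these indices within $b^{i-2}$ of $u$. Since $B(x_t,b^i)\subseteq B(u,b^{i+1})$, we have $\mathrm{lev}_j(u)\le i+1$. So each phase has at most $3k$ pairs $(u,i)$ with $\mathrm{lev}_j(u)>i-2$.

The remaining members of $U_{ij}$ form an $(i-2)$-new subset of $F_j$. To see this, suppose that some $y\in F_{j-1}$ of level at most $i-6$ lies within $b^{i-2}$ of $u$. Then $B(x_t,b^{i-1})$ contains $B(y,b^{i-6})$, and hence at least $b^{z(j-i+5)}$ points of earlier phases. This contradicts $\rho_t=b^i$. Lemma 1 now bounds the number of remaining pairs by (6). ∎

## 8 Proof of Lemma 3

Parts 1 and 2 hold for the initial slots. Part 2 is preserved because a new slot has $|H_s|r_s^z\ge\tau$, and because Raise is called only when there are no orphans and enlarges every stale slot.

For part 1, consider the creation of a slot with anchor $x$ and radius $\rho$. Since $x$ is not covered, slots of radius at most $\rho$ are more than $13\rho$ away. Suppose that two larger slots, with $r_s\ge r_{s'}\ge b\rho$, both violate part 1 with the new slot. Then
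$$d(p_s,p_{s'})\le3r_s+3r_{s'}+20\rho\le3r_s+10r_{s'},$$
which is a contradiction. So there is at most one violator, and it is deleted. When Evict is called, all $k+1$ slots satisfy part 1.

Now consider Raise, with radii measured before enlargement. Pairs of fresh slots are unaffected. Every stale slot has been stale since before the current fresh slots were created. There are three other cases.

- Two stale slots are more than $13b\max(r_s,r_{s'})$ apart, by the previous marking pass.
- If $s$ is stale, $f$ is fresh and $r_s\ge r_f$, they are more than $13br_s$ apart, because creating $f$ did not make $s$ an orphan.
- If $s$ is stale, $f$ is fresh and $r_s<r_f$, then $br_s\le r_f$. They are more than $13r_f$ apart, because $s$ did not cover $p_f$.

In each case part 1 survives the enlargement.

By part 1, the balls $B(p_s,3r_s)$ are disjoint. Just after the latest Raise there were $k+1$ of them, and at least $k+1-|T|$ of these miss $T$. By part 2, the home of each such slot costs at least $\tau/b^z$. This proves part 3. ∎

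## 9 Proof of Lemma 4

Fix the end of a step $t\ge t_0$. There are $k$ slots, and all points are covered. Let $O$ be any set of at most $k$ centers, and let $Z=\mathrm{cost}_t(O)$.

Call a slot *served* if $O$ meets $B(p_s,2r_s)$. The home of an unserved slot costs at least $\tau/b^z$, and homes are disjoint. So the number $e$ of unserved slots is at most $b^zZ/\tau$.

Call $o\in O$ *matched* to $s$ if $d(o,p_s)\le2r_s$ and $o$ is the only member of $O$ in $B(p_s,3r_s)$. If $g$ centers are matched, each of the other $k-e-g$ served slots has at least two members of $O$ in its ball $B(p_s,3r_s)$. Thus $g+2(k-e-g)\le k$, and at most $2e$ centers are unmatched.

Let $o\in O$ have a cluster $C$ of size $W>0$ and cost $Z_o$. At least $W/2$ of its points lie within $\mu=(2Z_o/W)^{1/z}$ of $o$. Let $x$ be one of them, and put $\rho=\rho(x)$. Then $\rho\le b\max\{2\mu,(2\tau/W)^{1/z}\}$, so
$$W(\mu+14\rho)^z=O(b^z(Z_o+\tau)).\tag{7}$$
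Some slot $s'$ covers $x$, and its medoid lies within $\mu+14\rho$ of $o$. Hence $\mathrm{cost}(C,S_t)=O(b^z(Z_o+\tau))$. The centers that are unmatched or have $Z_o\ge\tau$ therefore contribute
$$O(b^zZ+eb^z\tau)=O(b^{2z}Z).$$

Now suppose that $o$ is matched to $s$ and $Z_o<\tau$. We claim that $r_s\le\mu+13\rho$. This is clear if $r_s\le\rho$. Otherwise $s\ne s'$, and Lemma 3 gives
$$3r_s<d(p_s,p_{s'})\le2r_s+\mu+13\rho.$$
By (7), $Wr_s^z=O(b^z\tau)$. Part 2 of Lemma 3 then gives $W=O(b^{2z}|H_s|)$.

Every point of $H_s$ is within $3r_s$ of $o$ and more than $2r_s$ from the rest of $O$. So $\mathrm{cost}(H_s,o)\le2^z\,\mathrm{cost}(H_s,O)$. Let $q$ be the medoid of $H_s$. The triangle inequality and (2) give $|H_s|\,d(o,q)^z=O(\mathrm{cost}(H_s,o))$. Consequently
$$\mathrm{cost}(C,q)\le2^z\big(Z_o+W d(o,q)^z\big)=O\big(Z_o+b^{2z}\,\mathrm{cost}(H_s,O)\big).$$
Distinct matched centers have distinct slots, whose homes are disjoint. These terms therefore also sum to $O(b^{2z}Z)$. ∎

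## 10 Proof of Lemma 5

We bound any finite initial part of the run, which also proves termination. After $J$ calls to Raise, $\tau=b^{z(J-1)}$. Part 3 of Lemma 3 with $T=\{x_1\}$ gives $kb^{z(J-2)}\le n\Delta^z$, so $J\le2+\log_b(n\Delta/k)$.

Phase $j$ is the period between the $j$-th Raise and the next one, or the end of the run. Let $F_j$ consist of the anchors at the end of phase $j$, with levels $\log_b r_s$. Let $F_0$ consist of the initial anchors. Every slot is created at a level at most $I=J-1$.

*Fresh slots.* Within a phase, a fresh slot disappears only by being replaced with a fresh successor whose radius is smaller by a factor of at least $b$. A fresh slot of radius $r$ therefore has a living descendant, possibly itself, throughout the rest of the phase. The descendant has radius at most $r$ and lies within
$$3r+13r/(b-1)\le4r.\tag{8}$$

*Inheritance.* Let $y\in F_{j-1}$ have level $i$. It begins phase $j$ with radius at most $b^{i+1}$. It is then stale, or it lies within $13b^{i+2}$ of a stale slot of no larger radius. That stale slot survives until it becomes an orphan. At that moment it lies within $13b^{i+2}$ of a fresh slot of no larger radius.

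By (8), throughout phase $j$ some slot of radius at most $b^{i+1}$ lies within
$$26b^{i+2}+4b^{i+1}\le b^{i+3}\tag{9}$$
of $y$. In particular, the sequence has inheritance.

*New sets.* Let $G_{ij}\subseteq F_j$ consist of the final descendants of the slots created with radius $b^i$ in phase $j$. When such a slot is created, it is more than $13b^i$ from every other slot of radius at most $b^i$.

This applies to the current descendant of any earlier such slot. By (8), the two final descendants are more than $5b^i$ apart, and in particular they are distinct. It also applies to the slot that (9) provides for any $y\in F_{j-1}$ of level at most $i-4$. So the final descendant is more than $8b^i$ from $y$.

Hence $G_{ij}$ is $i$-new, and $\sum_{i,j}|G_{ij}|$ counts all slots except the initial $k+1$. By part 2 of Lemma 3, each final slot has $I-\mathrm{lev}(p_s)\le1+\log_b|H_s|$. Lemma 1 with $h=k+1$, together with (1), completes the proof. ∎

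## 11 Proof of Lemma 6

After a rebuild, the slot $(q,H)$ of a cluster $(C,a)$ satisfies
$$\mathrm{cost}(H,q)\le(1+\varepsilon/8)\,\mathrm{cost}(H,a),\qquad|C\setminus H|\le6\delta|H|.$$
Minkowski's inequality on $H$ gives $|H|\,d(a,q)^z\le3^z\,\mathrm{cost}(C,a)$. On $C\setminus H$ we use $d(x,q)\le d(x,a)+d(a,q)$. Minkowski's inequality on $C$ then gives
$$\mathrm{cost}(C,q)^{1/z}\le\big((1+\varepsilon/8)^{1/z}+3(6\delta)^{1/z}\big)\,\mathrm{cost}(C,a)^{1/z}.$$
Since $3(6\delta)^{1/z}=\varepsilon/(8z)$, the $z$-th power of this factor is at most $e^{\varepsilon/4}\le1+\varepsilon/2$.

By (2), the center of a newly created slot is within a factor $2^z$ of optimal for its home. The home never changes, and every refresh divides its cost by more than $1+\varepsilon/8$. So there are $O(1/\varepsilon)$ refreshes. ∎

## 12 Proof of Lemma 7

Let $K=3^z(1+2\beta)$.

*An orphan exists.* We claim that any list $U$ of $k+1$ centers with $\mathrm{cost}_t(U)\le2\beta\,\mathrm{OPT}_t$ has a member whose deletion costs at most $K\lambda_t$.

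Take $T$ from (3), and let $U'$ contain a nearest member of $U$ for each point of $T$. Then $d(x,U')\le2d(x,T)+d(x,U)$, so
$$\mathrm{cost}_t(U')\le3^z\big(\mathrm{cost}_t(T)+\mathrm{cost}_t(U)\big)\le K\lambda_t(k+1-|T|).$$
Deleting one $u\in U\setminus U'$ costs no more than serving its cluster from $U'$. These clusters are disjoint, and there are at least $k+1-|T|$ choices of $u$. The claim follows by averaging.

At the end of step $t$, we have $\mathrm{cost}_t(S)\le2\beta\,\mathrm{OPT}_t$ and no swap gains $\lambda_t$. By the claim,
$$\mathrm{cost}_t(S)-\mathrm{cost}_t(S\cup\{p\})\le(K+1)\lambda_t\quad\text{for all }p\in P_t.\tag{10}$$
This also holds at time $t_0-1$, when the cost is zero.

*The effect of an arrival.* Let $S=S_{t-1}$, $D=d(x_t,S)^z$ and $M=2K+6$. We show that
$$\min\{D,\lambda_t\}\le M^z\lambda_t\ell_t.\tag{11}$$
This is trivial if $\ell_t=1$. Otherwise $B(x_t,\rho_t)$ contains $W\ge1/\ell_t>1$ points of $P_t$, and at least $W/2$ of them belong to $P_{t-1}$. If $D>M^z\rho_t^z$, adding one of these as a center at time $t-1$ would gain at least
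$$\tfrac W2\big((M-1)^z-2^z\big)\rho_t^z\ge\tfrac{M-3}2\lambda_t>(K+1)\lambda_{t-1}.$$
This contradicts (10), so (11) holds.

If $D\le(K+1)\lambda_t$, then by (11) the arrival raises the cost by $O(\lambda_t\ell_t)$.

Otherwise (11) gives $\ell_t\ge M^{-z}$. Adding $x_t$ to $S$ gives cost at most $\mathrm{cost}_{t-1}(S)\le2\beta\,\mathrm{OPT}_t$. By the claim, some swap reaches cost at most
$$\mathrm{cost}_{t-1}(S)+K\lambda_t<\mathrm{cost}_t(S)-\lambda_t.$$
So a first swap is performed, and we regard it as part of the arrival. The net rise in cost is again $O(\lambda_t\ell_t)$. There are at most $M^z\Lambda$ such first swaps.

*Accounting.* The nonnegative potential $\mathrm{cost}_t(S)/\lambda_t$ starts at zero, and increasing $\lambda_t$ cannot raise it. An arrival raises it by $O(\ell_t)$. Every other swap lowers it by at least 1. By Lemma 6, a rebuild lowers it by at least $\varepsilon m_t/2$. Both bounds follow. ∎

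## 13 Proof of Lemma 8

Put $\theta=1/(4\kappa)$ and $\gamma=\theta/30$. In a rebuild at time $t$, a cluster $(C,a)$ of size $w$ has *scale* $R=(\lambda_t/w)^{1/z}$. Call it *settled* if $\mathrm{cost}(C,a)\le\delta\gamma^z\lambda_t$ and every other center of $A$ is more than $\theta R$ from $a$. By Markov's inequality and the triangle inequality, a settled cluster satisfies
$$\mathrm{core}(C)\subseteq B(a,\gamma R),\qquad P_t\cap B(a,15\gamma R)\subseteq C.\tag{12}$$

*Unsettled clusters.* At most $m_t/(\delta\gamma^z)$ clusters fail the first condition. Let each center that fails the second condition point to another center within $\theta R$. A digraph of out-degree at most one is 3-colorable. We can therefore delete $v$ of these centers, at least a third of them, while retaining their targets.

The remaining centers cost at most $2^z(m_t+v\theta^z)\lambda_t$. By (4), they cost at least $v\lambda_t/\kappa$. Since $(2\theta)^z\le1/(2\kappa)$, we get $v=O(m_t)$. A rebuild thus has $O(m_t/\delta)$ unsettled clusters.

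It remains to count the slots created from settled clusters. For such a slot $f$, write $t_f,C_f,a_f,w_f,R_f,H_f$ for the data at its creation. Call $f$ a *repeat* if another such slot $e$ satisfies
$$t_e<t_f,\qquad H_e\cap H_f\ne\emptyset,\qquad w_f\le(1+\delta)w_e.$$
Choose a latest such $e$ as the *parent* of $f$. If there is no such $e$, call $f$ *novel*.

*Novel slots.* If $x_t\in H_f$, then $1/w_f\le\gamma^{-z}\ell_t$. Indeed, if $\rho_t\le\gamma R_f$, then (12) gives $w_f\ge|P_t\cap B(x_t,\rho_t)|\ge1/\ell_t$. Otherwise $\ell_t>\gamma^zR_f^z/\lambda_t\ge\gamma^z/w_f$.

Along the novel slots whose homes contain $x_t$, the sizes $w_f$ grow by a factor greater than $1+\delta$ each time. The number of novel slots is therefore
$$\sum_{f\text{ novel}}\ \sum_{x\in H_f}\frac1{|H_f|}\le\sum_t2\gamma^{-z}\ell_t\sum_{i\ge0}(1+\delta)^{-i}=O(\Lambda/\delta).$$

*Repeats and their parents.* Let $e$ be the parent of $f$. For $t_e\le u\le t_f$, put $R_{e,u}=(\lambda_u/w_e)^{1/z}$. Then $R_e\le R_{e,u}\le2R_f$. Since the two homes intersect, $d(a_e,a_f)\le3\gamma R_f$. By (12),
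$$H_e\subseteq P_u\cap B(a_e,6\gamma R_{e,u})\subseteq C_f,\qquad|C_f|\le(1+\delta)w_e.\tag{13}$$
In particular, $H_e\subseteq C_f$ and $|H_e|\ge(1-2\delta)w_f$. Had $e$ still existed, it would have been kept for $C_f$. So $e$ was deleted by a swap, or by a rebuild at a time $u$ with $t_e<u<t_f$.

A parent $e$ has at most three children. By (13), its children are created at distinct times and have sizes in $[(1-\delta)w_e,(1+\delta)w_e]$. Each child's home omits at most $2\delta w_e$ points of $H_e$, so these homes pairwise intersect. Because parents are chosen latest, successive children grow in size by a factor greater than $1+\delta$. Four children would then require $(1+\delta)^2(1-\delta)<1$, which is false.

*Parents deleted by one rebuild.* Fix a rebuild at time $u$. For a parent $e$ that it deletes, write $R=R_{e,u}$, so that $H_e\subseteq B(a_e,\gamma R)$.

If no center of $A$ is within $2\gamma R$ of $a_e$, then $\mathrm{cost}(H_e,A)\ge\gamma^z\lambda_u/2$. Current homes are disjoint, so there are $O(m_u)$ such parents. Assign each of the other parents to a center $a\in A$ within $2\gamma R$ of $a_e$.

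This assignment is injective. If $e$ and $e'$ share $a$ and $w_{e'}\ge w_e$, then both homes lie in $B(a_e,5\gamma R)$. That ball then contains at least $2(1-\delta)w_e$ points, which contradicts (13).

Moreover, the cluster $C$ of $a$ is unsettled. Suppose instead that it is settled, with size $w$ and scale $R'$. If $w>w_e$, then $R'<R$ and the core of $C$ lies in $B(a_e,3\gamma R)$. By (13),
$$(1-\delta)w\le(1+\delta)w_e.$$
This inequality also holds when $w\le w_e$. It implies $R\le2R'$, so $H_e\subseteq B(a,6\gamma R')$, and (12) gives $H_e\subseteq C$. It also implies
$$|H_e|\ge\frac{(1-\delta)^2}{1+\delta}\,w\ge(1-3\delta)w.$$
So $e$ would have been kept, which is a contradiction.

A rebuild therefore deletes $O(m_u/\delta)$ parents. The total number of slots created by rebuilds is
$$O\Big(\frac\Lambda\delta+\#\text{swaps}+\sum_{\text{rebuilds}}\frac{m_u}\delta\Big),$$
which is $O(\Lambda/(\varepsilon\delta))$ by Lemma 7. ∎

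## 14 Proof of Theorem 3

Before $t_0$ there are at most $k$ locations, and the $w$-th copy of a location has sensitivity at most $1/w$. By (1), these points contribute $O(k\ln(2n/k))$.

For $t\ge t_0$, define $\lambda_t$ as in Section 3.2, using any 2-approximation. Let $|S|\le k$. The ball $B(x_t,\rho_t)$ contains at least $1/\ell_t$ points of $P_t$, and each such point $y$ satisfies $d(x_t,S)\le\rho_t+d(y,S)$. Averaging over these points and then applying (4) gives
$$d(x_t,S)^z\le2^z\ell_t\big(\lambda_t+\mathrm{cost}_t(S)\big)\le2^z(\kappa+1)\,\ell_t\,\mathrm{cost}_t(S).$$
Hence $\sigma_t=O(\ell_t)$, and (5) completes the proof. ∎
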